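# Universal feedback gains and uniform ensemble reachability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which continuous families $(A(\theta),B(\theta))$ over a compact parameter space can be made uniformly ensemble reachable by feedback. For real continuous-time families, a time-varying state feedback that does not depend on the parameter achieves this if and only if the members are reachable and pairwise distinct. Nothing is assumed about Kronecker indices, spectra or the dimension of the parameter space. The gain can be chosen periodic, analytic, arbitrarily small, and the same for all families with given numbers of states and inputs. We also solve the time-invariant, parameter-dependent problem for complex families over compact subsets of the plane, in continuous and discrete time. A suitable restricted feedback transformation exists if and only if the family is pointwise reachable and the set where all columns of $B$ before the last one vanish has empty interior and connected complement.

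## 1. Introduction

In ensemble control a single input has to steer a whole family of systems. Typically the family describes a plant with an unknown parameter, or a large population receiving a broadcast signal. The basic question is whether every continuous family of terminal states can be approximated uniformly in the parameter.

For linear systems with open-loop inputs this property is fragile. The usual sufficient conditions require simple eigenvalues and disjoint spectra [6, 11]. Chen [5] showed that a real-analytic family is never uniformly ensemble reachable over a set with interior points in $\mathbb R^d$, $d\ge2$. Nonlinear ensembles behave better, because Lie brackets create products of parameter functions to which the Stone–Weierstrass theorem applies [1, 4, 14].

Schönlein [17] proposed to combine the open-loop input with feedback. His main result [17, Theorem 3] concerns a pointwise reachable pair with constant Kronecker indices over a Jordan arc. It provides a restricted feedback transformation that makes the pair uniformly ensemble reachable. Schönlein and Wirth [18, Theorem 3.13] reach this conclusion by state feedback alone, assuming constant Hermite indices and a parameter set suited to polynomial approximation. For intervals and circles they also prove a Heymann lemma without index assumptions [18, Section 4]. All these feedback laws depend on the parameter, which must therefore be known. A parameter-independent gain is obtained in [17] for one example, the harmonic oscillator.

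We improve [17, Theorem 3] in two ways.

* **Feedback without knowledge of the parameter.** In continuous time, the dependence of the gain on the parameter can be traded for a periodic dependence on time. A single gain then works for every pointwise reachable real family with pairwise distinct members, over any compact parameter space, and both conditions are necessary. This follows from an exact description of the closure of the reachable set, which also covers complex systems and output feedback (Theorems 1 and 2). The statement is false for constant gains and in discrete time.
* **An exact criterion in the original setting.** For complex pairs over any compact subset of the plane, we characterize when a time-invariant restricted feedback transformation exists (Theorem 3). This contains [17, Theorem 3].

Periodic gains are a classical tool for finite-dimensional problems, such as decentralized control [2] and the stabilization of finitely many plants [13]. Our gains are a dual, infinite-dimensional relative of the universal inputs for observability of Sussmann [21] and of Sontag and Wang [20]. The combination of Baire's theorem with complex approximation is borrowed from the theory of universal functions [9].

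The paper is *organized* in four further sections. Section 2 states the two problems and lists the classical results we use. Section 3 constructs the universal gains, a diagonal form under feedback, and an input transformation for scalar systems. Section 4 contains the main results and examples showing their limits. Section 5 returns to the harmonic oscillator.

## 2. Problem statement, notation and known results

Let $\mathbb F\in\{\mathbb R,\mathbb C\}$ and let $\mathbf P$ be a nonempty compact metric space. We write $C_{n,m}(\mathbf P)$ for the continuous maps $\mathbf P\to\mathbb F^{n\times m}$ with the supremum norm, and put $C_n(\mathbf P)=C_{n,1}(\mathbf P)$ and $C(\mathbf P)=C_1(\mathbf P)$. For $A\in C_{n,n}(\mathbf P)$ and $B=(b_1,\dots,b_m)\in C_{n,m}(\mathbf P)$ consider

$$\tfrac{\partial}{\partial t}x(t,\theta)=A(\theta)x(t,\theta)+B(\theta)u \tag{1}$$

and its discrete-time counterpart $x_{t+1}(\theta)=A(\theta)x_t(\theta)+B(\theta)u_t$.

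The pair $(A,B)$ is *pointwise reachable* if each $(A(\theta),B(\theta))$ is reachable. It is *uniformly ensemble reachable* if the states reached from zero by parameter-independent inputs are dense in $C_n(\mathbf P)$. In both time domains this is equivalent to

$$\Big\{\sum_{j=1}^m p_j(A)b_j:\ p_j\in\mathbb F[z]\Big\}\ \text{ is dense in } C_n(\mathbf P), \tag{2}$$

see [6, 22]. Property (2) is invariant under continuous similarity. By Tietze's theorem it passes to compact subsets of $\mathbf P$, so it implies pointwise reachability.

*Problem 1.* Each member of (1) measures an output $H(\theta)x(t,\theta)$, where $H\in C_{r,n}(\mathbf P)$ has rows $H_1,\dots,H_r$. State feedback is the case $H=I$. We apply

$$u=K(t)H(\theta)x(t,\theta)+v(t), \tag{3}$$

where $K$ and $v$ are locally integrable, take values in $\mathbb F^{m\times r}$ and $\mathbb F^m$, and do not depend on $\theta$. Let $\Phi_K$ be the evolution operator of $A+BK(t)H$. The states reached at time $t_1$ from zero at time $t_0<t_1$ form the space

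$$\mathcal R_K(t_0,t_1)=\Big\{\int_{t_0}^{t_1}\Phi_K(t_1,s)Bv(s)\,ds:\ v\in L^1\Big\}\subset C_n(\mathbf P).$$

Its closure is the closed span of the functions $\Phi_K(t_1,s)b_j$ with $s\in[t_0,t_1]$ and $1\le j\le m$. If it is dense, we say that $K$ *achieves uniform ensemble reachability on* $[t_0,t_1]$. When does such a gain exist?

*Problem 2.* Let $\mathbb F=\mathbb C$ and $\mathbf P\subset\mathbb C$. As in [17], a *restricted feedback transformation* is a triple $(T,F,S)$ of continuous matrix functions, with $T(\theta)$ invertible and $S(\theta)$ upper triangular with unit diagonal. It acts by

$$(T,F,S)\cdot(A,B)=\big(T(A-BS^{-1}F)T^{-1},\ TBS^{-1}\big).$$

When can the transformed pair be made uniformly ensemble reachable?

For a continuous matrix function $M$ with $m$ columns, let $Z(M)\subset\mathbf P$ be the set on which the first $m-1$ columns all vanish. Thus $Z(M)=\mathbf P$ if $m=1$. A compact, possibly empty, subset of $\mathbb C$ is a *Lavrentiev set* if it has empty interior and connected complement.

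We use the following facts about a compact set $Q\subset\mathbb C$.

* **(F1)** (Mergelyan [8]) If $\mathbb C\setminus Q$ is connected, every function continuous on $Q$ and holomorphic in its interior is a uniform limit of polynomials.
* **(F2)** (Hartogs–Rosenthal [8]) If $Q$ has area zero, the rational functions with poles off $Q$ are dense in $C(Q)$.
* **(F3)** (Hilbert's lemniscate theorem [16, Section 5.5]) If $\mathbb C\setminus Q$ is connected and $Q'$ is a compact set disjoint from $Q$, there is a polynomial $h$ with $|h|<1$ on $Q$ and $|h|>1$ on $Q'$.
* **(F4)** (Borsuk [3]) If $a\notin Q$ and $z-a$ has a continuous logarithm on $Q$, then $a$ lies in the unbounded component of $\mathbb C\setminus Q$.
* **(F5)** Every complex vector bundle of constant rank over $Q$ is trivial. Indeed, it extends to a neighbourhood that is homotopy equivalent to a graph, and $\mathrm{GL}_k(\mathbb C)$ is connected.

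We also use the Hautus test and the following consequence of Heymann's lemma and the pole-shifting theorem [19].

* **(F6)** If $(A,B)$ is a constant reachable complex pair and $b_j\ne0$, there is an $F$ such that $(A+BF,b_j)$ is reachable and $A+BF$ has prescribed eigenvalues.

## 3. Universal functions and diagonal forms

### 3.1 Universal functions

Let $L_0,\dots,L_q$ be bounded operators on a real or complex Banach space $X$, and let $b\in X$. For a word $w=l_1\cdots l_N$ in the letters $0,\dots,q$, put $L_w=L_{l_1}\cdots L_{l_N}$, with $L_\emptyset=I$. We write $\langle L|b\rangle$ for the closed span of all $L_wb$. Define the continuous functions

$$\kappa_l(\sigma)=\sum_{j\ge1,\ j\equiv l\ (\mathrm{mod}\ q)}\sigma^{\pi^j-1},\qquad 0\le\sigma\le\tfrac12,\quad l=1,\dots,q,$$

and let $\kappa=(\kappa_1,\dots,\kappa_q)$.

**Lemma 1.** *Let $\Psi'=\Psi\,(L_0+\sum_{l=1}^q\kappa_lL_l)$ and $\Psi(0)=I$. Then the closed span of $\{\Psi(\sigma)b:0\le\sigma\le\frac12\}$ is $\langle L|b\rangle$.*

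**Proof.** Clearly $\Psi(\sigma)b\in\langle L|b\rangle$. Let $\ell\in X^*$ annihilate all $\Psi(\sigma)b$. By the Hahn–Banach theorem it suffices to show that $\ell(L_wb)=0$ for every word $w$.

*Step 1: Expansion in powers of $\sigma$.* Put $\gamma_j=\pi^j$ for $j\ge0$. Let $N_0=L_0$, and for $j\ge1$ let $N_j=L_l$, where $1\le l\le q$ and $j\equiv l \pmod q$. Then $L_0+\sum_l\kappa_lL_l=\sum_{j\ge0}\sigma^{\gamma_j-1}N_j$. The Peano–Baker series gives

$$0=\sum_{k\ge0}\ \sum_{j_1,\dots,j_k\ge0}c(j_1,\dots,j_k)\,\sigma^{\gamma_{j_1}+\dots+\gamma_{j_k}}\,\ell(N_{j_1}\cdots N_{j_k}b), \tag{4}$$

where

$$c(j_1,\dots,j_k)=\int_{0<s_1<\dots<s_k<1}\prod_{i=1}^k s_i^{\gamma_{j_i}-1}\,ds=\prod_{i=1}^k\frac1{\gamma_{j_1}+\dots+\gamma_{j_i}} . \tag{5}$$

The series converges absolutely, with majorant $\|\ell\|\|b\|\exp\big(\max_l\|L_l\|\sum_j\sigma^{\gamma_j}/\gamma_j\big)$. Only finitely many of its terms have an exponent below any given bound. Hence the total coefficient of each power of $\sigma$ in (4) is zero. Otherwise we could divide by the lowest power with a nonzero coefficient and let $\sigma\to0$.

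Since $\pi$ is transcendental, two sequences $(j_1,\dots,j_k)$ have the same exponent only if they are rearrangements of each other. In particular $\ell(L_0^ab)=0$ for all $a\ge0$.

*Step 2: Separating the rearrangements.* Fix $a\ge0$, $\mu\ge1$ and $l_1,\dots,l_\mu\in\{1,\dots,q\}$. Choose pairwise disjoint infinite sets $J_1,\dots,J_\mu$ of positive integers such that the elements of $J_i$ are congruent to $l_i$ modulo $q$. Take $j_i\in J_i$ and put $z_i=\gamma_{j_i}$.

The sequences with exponent $a+z_1+\dots+z_\mu$ consist of $a$ zeros and the letters $j_1,\dots,j_\mu$. Each is described by a permutation $\tau$, giving the order of the nonzero letters, and by the lengths $\alpha=(\alpha_0,\dots,\alpha_\mu)$ of the blocks of zeros, where $\sum\alpha_i=a$. Step 1 gives

$$\sum_{\tau,\alpha}d_{\tau,\alpha}\,c_{\tau,\alpha}(z)=0,\qquad d_{\tau,\alpha}=\ell\big(L_0^{\alpha_0}L_{l_{\tau(1)}}L_0^{\alpha_1}\cdots L_{l_{\tau(\mu)}}L_0^{\alpha_\mu}b\big). \tag{6}$$

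The numbers $d_{\tau,\alpha}$ do not depend on the choice of the $j_i$. By (5), the coefficients $c_{\tau,\alpha}$ are rational functions of $z$ without poles in $(0,\infty)^\mu$. As (6) holds on a product of infinite sets, it holds on all of $(0,\infty)^\mu$.

Integrating out in (5) the variables that belong to the zeros, we obtain

$$c_{\tau,\alpha}(z)=\int_{[0,1]^\mu}\rho_{\tau,\alpha}(s)\prod_{i=1}^\mu s_i^{z_i-1}\,ds .$$

Here $\rho_{\tau,\alpha}$ vanishes off the simplex $s_{\tau(1)}<\dots<s_{\tau(\mu)}$. On this simplex,

$$\rho_{\tau,\alpha}(s)=\prod_{i=0}^{\mu}\frac{(s_{\tau(i+1)}-s_{\tau(i)})^{\alpha_i}}{\alpha_i!},\qquad s_{\tau(0)}:=0,\quad s_{\tau(\mu+1)}:=1 .$$

Taking positive integers $z_i$ in (6) shows that all moments of $\sum d_{\tau,\alpha}\rho_{\tau,\alpha}$ vanish. So this function is zero almost everywhere. Different permutations have disjoint simplices. For fixed $\tau$, the $\rho_{\tau,\alpha}$ are nonzero multiples of the monomials of degree $a$ in the barycentric coordinates, and hence are linearly independent. Therefore every $d_{\tau,\alpha}$ is zero. Every word with a nonzero letter occurs in (6) for some choice of $a,\mu,l_1,\dots,l_\mu$. $\square$

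Let $\mathcal G_q$ be the space of entire $2\pi$-periodic maps $\mathbb C\to\mathbb C^q$ that are real on $\mathbb R$. With uniform convergence on the strips $|\operatorname{Im}z|\le h$, it is a real Fréchet space.

**Proposition 1.** *There is a dense $G_\delta$ set $\mathcal U_q\subset\mathcal G_q$ with the following property. Let $k\in\mathcal U_q$, let $X,L_0,\dots,L_q,b$ be arbitrary as above, and let $\Phi$ be the evolution operator of $L_0+\sum_lk_l(t)L_l$. Then for all $t_0<t_1$,*

$$\overline{\operatorname{span}}\{\Phi(t_1,s)b:\ t_0\le s\le t_1\}=\langle L|b\rangle .$$

**Proof.** *Step 1: A model system.* Let $E$ be the complex $\ell^1$-space with unit vectors $e_w$ indexed by the words in $0,\dots,q$, and let $S_le_w=e_{lw}$. For $k\in\mathcal G_q$ and an integer $\rho\ge1$, let $Y_k$ be the entire solution of

$$Y'=-\rho\,Y\Big(S_0+\sum_{l=1}^qk_l(z)S_l\Big),\qquad Y(0)=I .$$

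For an integer $\nu\ge1$, let $O(\rho,w,\nu)$ be the set of $k$ for which $e_w$ has distance less than $1/\nu$ from $\operatorname{span}\{Y_k(z)e_\emptyset:z\in\mathbb C\}$. By Gronwall's inequality $Y_k(z)$ depends continuously on $k$, so this set is open. We define $\mathcal U_q$ as the intersection of these countably many sets.

*Step 2: Each $O(\rho,w,\nu)$ is dense.* Fix $k^0\in\mathcal G_q$ and $h>0$. On $Q=\{|\zeta|\le e^h\}\cup[e^h,e^{h+1/2}]$ define a continuous map $\varphi$ by $\varphi=0$ on the disc and

$$\varphi(e^{h+\sigma})=\kappa(\sigma)+k^0(\mathrm ih)-k^0(\mathrm i(h+\sigma)),\qquad0\le\sigma\le\tfrac12 .$$

By (F1), $\varphi$ is the uniform limit on $Q$ of polynomial maps $g_N$. The maps

$$k^N(z)=k^0(z)+g_N(e^{-\mathrm iz})+\overline{g_N(e^{-\mathrm i\bar z})}$$

belong to $\mathcal G_q$ and converge to $k^0$ uniformly on $|\operatorname{Im}z|\le h$. Moreover $k^N(\mathrm i(h+\sigma))\to k^0(\mathrm ih)+\kappa(\sigma)$ uniformly in $\sigma$. Gronwall's inequality along the imaginary axis yields

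$$Y_{k^N}(\mathrm i(h+\sigma))\to Y_{k^0}(\mathrm ih)\,\Psi(\sigma),$$

where $\Psi$ is the solution in Lemma 1 for the operators

$$-\mathrm i\rho\Big(S_0+\sum_lk^0_l(\mathrm ih)S_l\Big),\quad-\mathrm i\rho S_1,\ \dots,\ -\mathrm i\rho S_q .$$

These operators have the same linear span as $S_0,\dots,S_q$, and $Y_{k^0}(\mathrm ih)$ is invertible. By Lemma 1, some finite linear combination of the vectors $Y_{k^0}(\mathrm ih)\Psi(\sigma)e_\emptyset$ has distance less than $1/\nu$ from $e_w$. Hence $k^N\in O(\rho,w,\nu)$ for large $N$. Since $h$ was arbitrary, $O(\rho,w,\nu)$ is dense. By Baire's theorem so is $\mathcal U_q$.

*Step 3: Transfer to $X$.* Let $k\in\mathcal U_q$ and choose $\rho\ge\max_l\|L_l\|$. A functional that annihilates $Y_k(s)e_\emptyset$ for $s\in[t_0,t_1]$ does so for all $s\in\mathbb C$, by the identity theorem. So the vectors with $s\in[t_0,t_1]$ already span a dense subspace of $E$. They are real sequences, and therefore their real span is dense in the real $\ell^1$-space.

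On the $\ell^1$-space over the scalar field of $X$, define a bounded operator by $Je_w=\rho^{-|w|}L_wb$. Its range is dense in $\langle L|b\rangle$, and $\rho JS_l=L_lJ$. Thus $JY_k(s)$ and $\Phi(0,s)J$ solve the same linear initial value problem, which gives $JY_k(s)e_\emptyset=\Phi(0,s)b$. It follows that the vectors $\Phi(0,s)b$, $s\in[t_0,t_1]$, span a dense subspace of $\langle L|b\rangle$. Finally, $\Phi(t_1,s)=\Phi(t_1,0)\Phi(0,s)$, and both $\Phi(t_1,0)$ and its inverse leave $\langle L|b\rangle$ invariant. $\square$

### 3.2 A diagonal form over planar sets

In the rest of Section 3, $\mathbb F=\mathbb C$ and $\mathbf P\subset\mathbb C$ is compact. The induction in the next proof is the standard one for pole shifting over rings [7, 10].

**Lemma 2.** *If $(A,B)$ is pointwise reachable and $\lambda_1,\dots,\lambda_n\in C(\mathbf P)$, there is an $F\in C_{m,n}(\mathbf P)$ with $\det(zI-A-BF)=\prod_i(z-\lambda_i)$.*

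**Proof.** *Step 1: There is a $v\in C_m(\mathbf P)$ such that $Bv$ has no zeros.* Since $B$ has no zeros, the set where it has rank one is compact. Over this set $(\ker B)^\perp$ is a line bundle. By (F5) and Tietze's theorem there are $v_0\in C_m(\mathbf P)$ and $\eta>0$ with $\|Bv_0\|>\eta$ there.

On the compact set $\{\|Bv_0\|\le\eta\}$ the rank of $B$ is at least two. Cover it by finitely many compact sets $Q_l\subset\mathbf P$, on each of which a fixed $2\times2$ submatrix of $B$ is invertible. Every continuous map $Q_l\to\mathbb C^2$ is a uniform limit of maps without zeros: approximate it by a smooth map, whose image is a null set, and subtract a small constant. We apply this to the two components of $Bv$ selected by the submatrix, correct the two corresponding entries of $v$, and extend the correction to $\mathbf P$ without increasing its norm. This shows that the open set $\{v:Bv\ne0\text{ on }Q_l\}$ is dense. Any $v$ that lies in all these sets and satisfies $\|B(v-v_0)\|_\infty<\eta$ is as required.

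*Step 2: Induction on $n$, for all $m$.* By (F5) we may assume, after a continuous similarity, that $Bv=e_1$. If $n=1$, take $F=v(\lambda_1-A)$. Otherwise split off the first coordinate:

$$A=\begin{pmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{pmatrix},\qquad B=\begin{pmatrix}B_1\\B_2\end{pmatrix}.$$

By the Hautus test, $(A_{22},(A_{21},B_2))$ is pointwise reachable. So there are continuous $g,G$ such that $A_{22}+A_{21}g+B_2G$ has eigenvalues $\lambda_2,\dots,\lambda_n$. Put

$$A'=A+B\,(0,G),\qquad \ell=(1,-g),\qquad F=(0,G)+v(\lambda_1\ell-\ell A').$$

Then $\ell(A+BF)=\lambda_1\ell$. On the invariant subspace $\ker\ell=\{(g\xi,\xi)\}$, the matrix $A+BF$ acts in the coordinate $\xi$ as $A_{22}+A_{21}g+B_2G$. $\square$

Next we use the freedom left in the eigenvectors, parametrized as in Moore [15].

**Proposition 2.** *Let $(A,B)$ be pointwise reachable, let $Z(B)$ be a Lavrentiev set, and let $\lambda_1,\dots,\lambda_n\in C(\mathbf P)$ be pointwise distinct. Then there are continuous $F$ and $X$, with $X$ invertible, such that*

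$$X^{-1}(A+BF)X=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$$

*and such that, for each row $\beta$ of $X^{-1}B$, the row $\beta$ has no zeros and $Z(\beta)$ is a Lavrentiev set.*

**Proof.** *Step 1: Parametrization.* By the Hautus test, the spaces $\{(x,u):A(\theta)x+B(\theta)u=\lambda_i(\theta)x\}$ have dimension $m$. By (F5) they are the images of continuous injective matrices $\binom{X_i(\theta)}{V_i(\theta)}$. For $\xi=(\xi_1,\dots,\xi_n)\in\mathbb C^{nm}$, let $X(\theta,\xi)$ and $V(\theta,\xi)$ have the columns $X_i(\theta)\xi_i$ and $V_i(\theta)\xi_i$.

Let $\Xi$ be the open set of all $\xi\in C_{nm}(\mathbf P)$ for which $X(\theta,\xi(\theta))$ is invertible for every $\theta$. For $\xi\in\Xi$, the feedback $F=VX^{-1}$ gives the stated diagonal form, and the rows of $X^{-1}B$ have no zeros by reachability. The set $\Xi$ is nonempty: take a feedback from Lemma 2 and choose continuous eigenvectors by (F5).

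*Step 2: Avoiding zeros along lines.* Fix $i,j$ and let $\varphi(\theta,\xi)$ be the $i$th entry of $\operatorname{adj}X(\theta,\xi)\,b_j(\theta)$. It is a polynomial in $\xi$ with continuous coefficients. If $b_j(\theta)\ne0$, it is not the zero polynomial. Indeed, the eigenvectors of the closed loop in (F6) give a $\xi$ for which all entries of $X^{-1}b_j(\theta)$ are nonzero.

Let $Q\subset\mathbf P$ be a compact subset of a line segment $J$, with $b_j\neq0$ on $Q$. We claim that the open set

$$\{\xi\in C_{nm}(\mathbf P):\ \varphi(\theta,\xi(\theta))\ne0\text{ for all }\theta\in Q\} \tag{7}$$

is dense. Take $\xi$, extended continuously to the plane, and $\eta>0$. Call $\omega\in\mathbb C^{nm}$ *admissible* at $\theta\in J$ if $\|\omega-\xi(\theta)\|<\eta$ and, in case $\theta\in Q$, also $\varphi(\theta,\omega)\ne0$. The admissible pairs $(\theta,\omega)$ form an open set. For fixed $\theta$ the admissible vectors form a nonempty path-connected set, because the zeros of a nonzero complex polynomial do not disconnect a ball.

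Divide $J$ into finitely many closed intervals, on each of which one constant is admissible. At each division point, join the two adjacent constants by a path of admissible vectors. This path remains admissible nearby, so we can traverse it over a short interval around the point. We obtain a continuous admissible function $\xi'$ on $J$. Extending $\xi'-\xi$ from $Q$ to $\mathbf P$ with norm at most $\eta$ proves the claim.

*Step 3: Choice of $\xi$.* Let $\Gamma$ be the union of the horizontal and vertical lines through the points of $\mathbb Q+\mathrm i\mathbb Q$. For $j<m$, the set $\{\theta\in\mathbf P\cap\Gamma:b_j(\theta)\ne0\}$ is a countable union of sets $Q$ as in Step 2. By Baire's theorem, some $\xi\in\Xi$ lies in all the corresponding sets (7), for all $i$ and all $j<m$. Then $Z(\beta)\cap\Gamma\subset Z(B)$ for each row $\beta$ of $X^{-1}B$.

The set $\mathbb C\setminus Z(B)$ is open, connected and dense. Any two of its rational points are joined by a polygonal path in $\Gamma\setminus Z(B)$. Thus $\mathbb C\setminus Z(\beta)$ contains a connected set that is dense in $\mathbb C$, and so it is itself connected and dense. $\square$

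### 3.3 Scalar systems with several inputs

For $m\ge2$ and $s\in C_{m-1}(\mathbf P)$ let $U_s=\begin{pmatrix}I_{m-1}&s\\0&1\end{pmatrix}$.

**Proposition 3.** *Let $m\geq2$, let $\beta\in C_{1,m}(\mathbf P)$ have no zeros, and let $Z(\beta)$ be a Lavrentiev set. For all $s$ in a dense $G_\delta$ subset of $C_{m-1}(\mathbf P)$, the functions $\theta\mapsto\beta(\theta)U_s(\theta)p(\theta)$ with $p\in\mathbb C[z]^m$ are dense in $C(\mathbf P)$.*

**Proof.** Write $\beta=(\beta',\beta_m)$. Fix $f\in C(\mathbf P)$ and $\varepsilon>0$. Let $O$ be the open set of all $s$ with $\|\beta U_sp-f\|_\infty<4\varepsilon$ for some $p$. By separability and Baire's theorem it suffices to show that $O$ is dense. We have $U_{s_0+s}=U_{s_0}U_s$, and $\beta U_{s_0}$ satisfies the same hypotheses as $\beta$. So it suffices to find, for every small $\delta>0$, an $s\in O$ with $\|s\|_\infty\le\delta$.

*Step 1: Reduction to an inequality.* Suppose that $p\in\mathbb C[z]^m$ satisfies

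$$|\beta p-f|\le2\varepsilon+\delta\,|p_m|\,\|\beta'\|\quad\text{at every point of }\mathbf P. \tag{8}$$

Put $d=p_m\beta'$, $e=f-\beta p$ and $\tilde e=e\max\{0,1-3\varepsilon/|e|\}$, with $\tilde e=0$ where $e=0$. Then $|\tilde e|\le\max\{0,\delta\|d\|-\varepsilon\}$, so $\tilde e$ vanishes near the zeros of $d$. Hence $s=\tilde e\,d^*/\|d\|^2$, extended by zero, is continuous and $\|s\|_\infty\le\delta$. Since $|\beta U_sp-f|=|\tilde e-e|\le3\varepsilon$, we have $s\in O$. It remains to construct $p$.

*Step 2: Approximation away from a net of segments.* On $Z(\beta)$ the function $\beta_m$ has no zeros. By (F1) there is a polynomial $p_*$ with $|\beta_mp_*-f|<\varepsilon$ on $Z(\beta)$. This inequality persists on $\mathbf P\cap W$, where $W\supset Z(\beta)$ is a suitable finite union of open axis-parallel squares.

The function $\beta^*f/\|\beta\|^2$ is uniformly continuous. So there is a square grid such that each open cell $Q$ has a constant vector $c_Q$ with $|\beta c_Q-f|<\varepsilon$ on $\mathbf P\cap Q$.

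The union of $\partial W$ and the part of the grid lines outside $W$ misses $Z(\beta)$ and has finitely many components. Join them by finitely many polygonal paths in $\mathbb C\setminus Z(\beta)$. The result is a closed, connected, unbounded set $G$ of area zero that is disjoint from $Z(\beta)$.

On $\mathbb C\setminus G$ define $p^0=(0,\dots,0,p_*)^\top$ in $W$ and $p^0=c_Q$ in $Q\setminus W$. This map is holomorphic, and $|\beta p^0-f|<\varepsilon$ on $\mathbf P\setminus G$. Let $D\supset\mathbf P$ be a closed disc and put $\mu=1+\sup_{D\setminus G}\|p^0\|$. This finite number does not depend on $\delta$, so we may assume that $\delta\mu\|\beta'\|_\infty\le\varepsilon$.

*Step 3: An approximate kernel vector on the net.* On $\mathbf P\cap G$ we have $\beta'\ne0$. Using (F2), approximate $-\beta_m\beta'^*/\|\beta'\|^2$ there by a rational vector, append the entry $1$, and clear denominators. This gives $g\in\mathbb C[z]^m$ with

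$$|\beta g|<\tfrac\delta2\,|g_m|\,\|\beta'\| \tag{9}$$

on $\mathbf P\cap G$. Let $G_\eta$ be the open $\eta$-neighbourhood of $G$, and choose $\eta$ so small that (9) holds on $\mathbf P\cap\overline{G_{2\eta}}$.

Since $G_\eta$ and $G_{2\eta}$ are connected and unbounded, the compact sets $D\setminus G_\eta$ and $D\setminus G_{2\eta}$ have connected complements. Applying (F1) to $p^0$, we find $p^1\in\mathbb C[z]^m$ with

$$|\beta p^1-f|<\varepsilon\quad\text{and}\quad|p^1_m|\le\mu\qquad\text{on }\mathbf P\setminus G_\eta .$$

By (F3) there is a polynomial $h$ with $|h|<1$ on $D\setminus G_{2\eta}$ and $|h|>1$ on $\mathbf P\cap\overline{G_\eta}$.

*Step 4: The vector $p=p^1+h^Ng$ satisfies (8) for large $N$.* On $\mathbf P\setminus G_{2\eta}$ this holds because $h^Ng\to0$ uniformly. On $\mathbf P\cap G_{2\eta}$, inequality (9) and the identity $h^Ng_m=p_m-p_m^1$ give

$$|\beta p-f|\le\Big(|\beta p^1-f|+\tfrac\delta2|p^1_m|\,\|\beta'\|\Big)+\tfrac\delta2|p_m|\,\|\beta'\| .$$

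Outside $G_\eta$ the bracket is at most $2\varepsilon$. On $\mathbf P\cap\overline{G_\eta}$ the bracket is bounded independently of $N$. There $|g_m|\|\beta'\|$ has a positive lower bound by (9), so $|p_m|\|\beta'\|\to\infty$ uniformly. Hence the bracket is eventually at most $\frac\delta2|p_m|\|\beta'\|$. In each case (8) follows. $\square$

## 4. Main results

We start with Problem 1, so $\mathbb F$ is either field and $\mathbf P$ is any compact metric space. Let $\mathcal A\subset C(\mathbf P)$ be the closed unital $\mathbb F$-algebra generated by the Markov parameters $H_iA^kb_j$, $k\ge0$. Put

$$\mathcal M=\overline{\operatorname{span}}\{a\,A^kb_j:\ a\in\mathcal A,\ k\ge0,\ 1\le j\le m\}\subset C_n(\mathbf P).$$

We regard the elements of $\mathcal U_{mr}$ as $m\times r$ matrix functions and call them *universal gains*. They are real, analytic and $2\pi$-periodic, and their definition involves only $m$ and $r$. As $\mathcal U_{mr}$ is dense, there are universal gains of arbitrarily small supremum norm on $\mathbb R$.

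**Theorem 1.** *For the continuous-time system (1), (3), every locally integrable gain $K$ satisfies $\mathcal R_K(t_0,t_1)\subset\mathcal M$. If $K$ is a universal gain, then $\overline{\mathcal R_K(t_0,t_1)}=\mathcal M$ for all $t_0<t_1$.*

**Proof.** We have $A+BK(t)H=A+\sum_{j,i}K_{ji}(t)\,b_jH_i$. On $X=C_n(\mathbf P)$ let $L_0$ be multiplication by $A$, and let $L_1,\dots,L_{mr}$ be the multiplications by the matrices $b_jH_i$. The vectors $L_wb_j$ are exactly the functions

$$A^{k_0}b_{j_0}\,(H_{i_1}A^{k_1}b_{j_1})\cdots(H_{i_N}A^{k_N}b_{j_N}),$$

where $N\ge0$ and all indices are arbitrary. The factors in parentheses are scalars, and their products span a dense subspace of $\mathcal A$. Hence $\mathcal M$ is the closure of $\sum_j\langle L|b_j\rangle$.

In particular $\mathcal M$ contains each $b_j$ and is invariant under $A+BK(t)H$, and hence under $\Phi_K$. This proves the inclusion. For a universal gain, equality follows by applying Proposition 1 to each $b_j$. $\square$

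So one universal gain reaches, up to an arbitrarily small error, everything that could be reached by tuning the gain to the system and the target.

**Theorem 2.** *Consider the continuous-time system (1), (3), and suppose that $H(\theta)\ne0$ for all $\theta$. The following are equivalent.*

* *(a) Every universal gain achieves uniform ensemble reachability on every interval.*
* *(b) The union of the spaces $\mathcal R_K(t_0,t_1)$, over all gains and all intervals, is dense in $C_n(\mathbf P)$.*
* *(c) The pair $(A,B)$ is pointwise reachable and $\mathcal A=C(\mathbf P)$.*

*If $\mathbb F=\mathbb R$, they are also equivalent to*

* *(d) The pair $(A,B)$ is pointwise reachable, and distinct parameters have distinct transfer functions $H(\theta)(zI-A(\theta))^{-1}B(\theta)$.*

*If $\mathbb F=\mathbb R$ and $H=I$, they are also equivalent to*

* *(e) The pair $(A,B)$ is pointwise reachable and $\theta\mapsto(A(\theta),B(\theta))$ is injective.*

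**Proof.** By Theorem 1, each of (a) and (b) says that $\mathcal M=C_n(\mathbf P)$.

Assume (c), and let $R=(B,AB,\dots,A^{n-1}B)$. Every $f\in C_n(\mathbf P)$ equals $Ra$ with the continuous vector $a=R^*(RR^*)^{-1}f$. Hence $f\in\mathcal M$.

Conversely, assume that $\mathcal M=C_n(\mathbf P)$. Evaluation at $\theta$ shows that $(A(\theta),B(\theta))$ is reachable. By the definition of $\mathcal M$ we have $H_i\mathcal M\subset\mathcal A$. Every $g\in C(\mathbf P)$ can be written as $g=\sum_iH_if_i$, where $f_i=gH_i^*/\operatorname{tr}(HH^*)\in C_n(\mathbf P)$. Hence $g\in\mathcal A$, and (c) holds.

Now let $\mathbb F=\mathbb R$. By the Stone–Weierstrass theorem, $\mathcal A=C(\mathbf P)$ if and only if the Markov parameters separate the points of $\mathbf P$. They are the coefficients of the transfer function at infinity, so (c) and (d) are equivalent.

Finally, suppose that two reachable pairs satisfy $A_1^kB_1=A_2^kB_2$ for all $k$. Then $B_1=B_2$ and $(A_1-A_2)A_1^kB_1=0$ for all $k$, so $A_1=A_2$. Thus (d) and (e) are equivalent for $H=I$. $\square$

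If the gain may depend on the parameter as well as on time, pointwise reachability is the only condition left.

**Corollary 1.** *Let $\mathbf P\subset\mathbb R^d$ be compact and let $(A,B)$ be a pointwise reachable real or complex pair. Let $(K_0,\dots,K_d)$ be a universal gain with $m\times m$ blocks. Then system (1) with*

$$u=\Big(K_0(t)+\sum_{l=1}^d\theta_lK_l(t)\Big)B(\theta)^*x(t,\theta)+v(t)$$

*is uniformly ensemble reachable on every interval.*

**Proof.** Let $H$ have the block rows $B^*,\theta_1B^*,\dots,\theta_dB^*$. It has no zeros. The algebra $\mathcal A$ contains the real-valued functions $\operatorname{tr}(B^*B)>0$ and $\theta_l\operatorname{tr}(B^*B)$, which separate points. By the Stone–Weierstrass theorem, condition (c) of Theorem 2 holds. $\square$

**Remark 1.** The universal gains come from Baire's theorem, and we give no bound on the size of the input $v$. On a prescribed interval $[t_1-\frac12,t_1]$ there is also an explicit gain with $\overline{\mathcal R_K}=\mathcal M$ for all systems. Its entries are $\delta\kappa_l(t_1-t)$, $l=1,\dots,mr$, with any real $\delta\ne0$. This is Lemma 1 applied to $\Psi(\sigma)=\Phi_K(t_1,t_1-\sigma)$.

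**Remark 2.** If $\mathbf P$ contains a three-dimensional ball, no time-invariant pair is uniformly ensemble reachable (compare [11]). So the time dependence in Corollary 1 cannot be dropped. Indeed, on a small ball where the number of distinct eigenvalues is maximal, there is a continuous eigenvalue branch. By Hurewicz's theorem on maps that lower dimension [12], it takes some value infinitely often. The parallel connection of $m+1$ members with a common eigenvalue fails the Hautus test.

We turn to Problem 2.

**Theorem 3.** *Let $\mathbb F=\mathbb C$ and let $\mathbf P\subset\mathbb C$ be compact. In continuous and in discrete time, the following are equivalent.*

* *(a) There is a restricted feedback transformation $(T,F,S)$ such that $(T,F,S)\cdot(A,B)$ is uniformly ensemble reachable.*
* *(b) The pair $(A,B)$ is pointwise reachable, and the set*
$$Z(B)=\{\theta\in\mathbf P:\ b_1(\theta)=\dots=b_{m-1}(\theta)=0\}$$
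*has empty interior and connected complement in $\mathbb C$.*

**Proof.** *Step 1: (b) implies (a).* Let $D\supset\mathbf P$ be a closed disc, and choose $c_1,\dots,c_n$ such that the discs $D+c_i$ are pairwise disjoint. Take $F$ and $X$ from Proposition 2 for $\lambda_i(\theta)=\theta+c_i$, and let $\beta^1,\dots,\beta^n$ be the rows of $X^{-1}B$.

There is a continuous upper triangular $U$ with unit diagonal such that each space $\beta^iU\,\mathbb C[z]^m$ is dense in $C(\mathbf P)$. For $m\ge2$, take $U=U_s$ with $s$ in the intersection of the $n$ dense $G_\delta$ sets of Proposition 3. For $m=1$, the set $\mathbf P$ is a Lavrentiev set, and $U=1$ works by (F1).

We combine the $n$ scalar systems as in [6]. Given $f\in C_n(\mathbf P)$ and $\varepsilon>0$, choose $p^i\in\mathbb C[z]^m$ with $\|\beta^iUp^i-f_i\|_\infty<\varepsilon$. By (F1), a single $p\in\mathbb C[z]^m$ approximates $p^i(z-c_i)$ on $D+c_i$ for all $i$, as closely as we wish. We may therefore arrange that

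$$|\beta^i(\theta)U(\theta)\,p(\lambda_i(\theta))-f_i(\theta)|<\varepsilon\qquad\text{for all }\theta\text{ and }i .$$

This is (2) for the pair $(\operatorname{diag}(\lambda_i),X^{-1}BU)$, which equals $(X^{-1},-U^{-1}F,U^{-1})\cdot(A,B)$.

*Step 2: Reduction of the converse to one input.* Assume (a). Feedback transformations preserve pointwise reachability, so $(A,B)$ is pointwise reachable. We show that every nonempty compact $Q\subset Z(B)$ has connected complement. This also excludes interior points, because $Z(B)$ then contains no circle.

On $Q$ we have $BS^{-1}=(0,\dots,0,b_m)$. Hence the single-input pair $(M,b_m)$, with $M=A-BS^{-1}F$, satisfies (2) on $Q$. For $g\in C(Q)$ choose polynomials with $p_\nu(M)b_m\to gb_m$. Multiplying by $I,M,\dots,M^{n-1}$ and inverting the reachability matrix, we obtain

$$p_\nu(M)\to gI\quad\text{uniformly on }Q. \tag{10}$$

*Step 3: The compact set $\Sigma=\bigcup_{\theta\in Q}\sigma(M(\theta))$ has connected complement.* By (10), $p_\nu(\lambda)-g(\theta)\to0$ uniformly in $\theta\in Q$ and $\lambda\in\sigma(M(\theta))$. The choice $g(\theta)=\theta$ shows that each $\lambda\in\Sigma$ belongs to exactly one parameter $\vartheta(\lambda)$. For general $g$ we then have $p_\nu\to g\circ\vartheta$ uniformly on $\Sigma$.

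Suppose that $\Omega$ is a bounded component of $\mathbb C\setminus\Sigma$, and let $g$ be real-valued. By the maximum principle the $p_\nu$ converge uniformly on $\overline\Omega$. The limit is holomorphic in $\Omega$ and real on $\partial\Omega$, and hence constant. Taking $g=\operatorname{Re}\theta$ and $g=\operatorname{Im}\theta$ shows that $\vartheta$ is constant on the infinite set $\partial\Omega$. This is impossible, since each fibre of $\vartheta$ has at most $n$ points.

*Step 4: The set $Q$ has connected complement.* Let $a\notin Q$. By (10) there is a polynomial $p$ with $\|(\theta-a)^{-1}p(M(\theta))-I\|<1$ on $Q$, in the operator norm. So $\det p(M)$ and $(\theta-a)^n$ are homotopic as maps $Q\to\mathbb C\setminus\{0\}$.

As $p(M)$ is invertible, each root $z_l$ of $p$ lies outside $\Sigma$. By Step 3 it can be moved towards infinity without meeting $\Sigma$. Hence each $\det(M-z_lI)$ is homotopic to a constant, and so is $\det p(M)$. Therefore $(\theta-a)^n=e^{\psi(\theta)}$ for some $\psi\in C(Q)$.

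The function $(\theta-a)e^{-\psi/n}$ takes its values in the $n$th roots of unity and is thus locally constant. So $\theta-a$ has a continuous logarithm on $Q$. By (F4), $a$ lies in the unbounded component of $\mathbb C\setminus Q$. $\square$

Every compact subset of a Jordan arc is a Lavrentiev set, so Theorem 3 contains [17, Theorem 3]. If $m\ge2$ and $b_1$ has no zeros, pointwise reachability suffices over every compact planar set. The transformation we construct is only continuous. If $\mathbf P$ has interior points, the transformed pair cannot be real-analytic, by [5].

The following examples mark the limits of the theorems.

**Example 1.**

(a) *Theorem 2 fails for constant gains and in discrete time.* Let $\mathbb F=\mathbb R$, $\mathbf P=[0,2\pi]$, $n=1$, $H=1$ and

$$A(\theta)=0,\qquad B(\theta)=e^\theta(\cos\theta,\ \sin\theta).$$

Condition (e) holds. For each $K\in\mathbb R^{2\times1}$ there is a $\theta_0\in[0,\pi]$ with $B(\theta_0)K=0$, and $B(\theta_0+\pi)=-e^\pi B(\theta_0)$. With this constant gain, every reachable state satisfies $x(\theta_0+\pi)=-e^\pi x(\theta_0)$. Its distance from the target $f=1$ is therefore at least one. In discrete time the same argument applies to the last gain of any sequence $K_0,\dots,K_{T-1}$.

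(b) *Condition (e) is not sufficient over $\mathbb C$.* For $A(\theta)=\theta$ and $B=H=1$ on the closed unit disc, $\mathcal M=\mathcal A$ is the disc algebra.

(c) *The input transformation in Theorem 3 is needed.* Let $\mathbf P$ be the closed unit disc, $n=1$, $A=0$ and $B=(1,0)$. Then $Z(B)=\emptyset$, so a suitable restricted feedback transformation exists. State feedback alone leaves a pair with one effective input, which is not uniformly ensemble reachable by the case $m=1$ of Theorem 3.

## 5. Harmonic oscillators under periodic feedback

Let $a,d,g$ be real continuous functions on a compact metric space $\mathbf P$. We consider oscillators with a common position feedback,

$$\tfrac{\partial^2}{\partial t^2}y+d(\theta)\tfrac{\partial}{\partial t}y+a(\theta)y=g(\theta)\big(k(t)y+v(t)\big). \tag{11}$$

The state is $(y,\partial y/\partial t)$.

**Proposition 4.** *A real gain $k(t)$ that achieves uniform ensemble reachability for (11) exists if and only if $g$ has no zeros and $\theta\mapsto(a(\theta),d(\theta),g(\theta))$ is injective. In this case every $k\in\mathcal U_1$ achieves it on every interval.*

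**Proof.** The first-order form of (11) is given by

$$A=\begin{pmatrix}0&1\\-a&-d\end{pmatrix},\qquad B=\begin{pmatrix}0\\g\end{pmatrix},\qquad H=(1,0).$$

It is pointwise reachable exactly when $g$ has no zeros. In that case the transfer function $g/(z^2+dz+a)$ determines the triple $(a,d,g)$. Now apply Theorem 2. $\square$

Thus stiffness, damping and input strength may vary independently, and an arbitrarily weak periodic position feedback still suffices.

The case studied in [17, Section 5] is $\mathbf P=[-\theta^*,\theta^*]$, $a=\theta^2$, $d=0$. There $g$ is continuously differentiable, zero-free and strictly monotone, and the constant gain has to exceed $\max 2\theta/g'(\theta)$. With a periodic gain, the exact condition on a continuous $g$ is that it has no zeros and $g(\theta)\ne g(-\theta)$ for $\theta\ne0$.

For instance, $g(\theta)=2+\theta^3$ on $[-1,1]$ satisfies this condition, while the threshold above is infinite. For every real constant $k$, the function $kg(\theta)-\theta^2$ has a strict local maximum at $0$. Two distinct members of the single-input closed loop then have the same eigenvalues. So no real constant gain makes this ensemble uniformly ensemble reachable, whereas every universal gain does.

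## References

1. A. Agrachev, Y. Baryshnikov, A. Sarychev, Ensemble controllability by Lie algebraic methods, *ESAIM Control Optim. Calc. Var.* 22 (2016).
2. B. D. O. Anderson, J. B. Moore, Time-varying feedback laws for decentralized control, *IEEE Trans. Automat. Control* 26 (1981).
3. R. B. Burckel, *An Introduction to Classical Complex Analysis*, Vol. 1, Birkhäuser, 1979.
4. X. Chen, Structure theory for ensemble controllability, observability, and duality, *Math. Control Signals Systems* 31 (2019).
5. X. Chen, Controllability issues of linear ensemble systems over multi-dimensional parameterization spaces, arXiv:2003.04529.
6. G. Dirr, M. Schönlein, Uniform and $L^q$-ensemble reachability of parameter-dependent linear systems, *J. Differential Equations* 283 (2021).
7. R. Eising, Pole assignment for systems over rings, *Systems Control Lett.* 2 (1982).
8. T. W. Gamelin, *Uniform Algebras*, Prentice-Hall, 1969.
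9. K.-G. Grosse-Erdmann, Universal families and hypercyclic operators, *Bull. Amer. Math. Soc.* 36 (1999).
10. M. L. J. Hautus, E. D. Sontag, New results on pole-shifting for parametrized families of systems, *J. Pure Appl. Algebra* 40 (1986).
11. U. Helmke, M. Schönlein, Uniform ensemble controllability for one-parameter families of time-invariant linear systems, *Systems Control Lett.* 71 (2014).
12. W. Hurewicz, H. Wallman, *Dimension Theory*, Princeton University Press, 1941.
13. P. P. Khargonekar, K. Poolla, A. Tannenbaum, Robust control of linear time-invariant plants using periodic compensation, *IEEE Trans. Automat. Control* 30 (1985).
14. J.-S. Li, N. Khaneja, Ensemble control of Bloch equations, *IEEE Trans. Automat. Control* 54 (2009).
15. B. C. Moore, On the flexibility offered by state feedback in multivariable systems beyond closed loop eigenvalue assignment, *IEEE Trans. Automat. Control* 21 (1976).
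16. T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.
17. M. Schönlein, Feedback equivalence and uniform ensemble reachability, arXiv:2106.00658.
18. M. Schönlein, F. Wirth, Ensemble feedback methods for families of linear systems, arXiv:2606.22192.
19. E. D. Sontag, *Mathematical Control Theory*, 2nd ed., Springer, 1998.
20. E. D. Sontag, Y. Wang, Uniformly universal inputs, in: *Analysis and Design of Nonlinear Control Systems*, Springer, 2008.
21. H. J. Sussmann, Single-input observability of continuous-time systems, *Math. Systems Theory* 12 (1979).
22. R. Triggiani, Controllability and observability in Banach space with bounded operators, *SIAM J. Control* 13 (1975).
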